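# One value per bucket: a short proof of SABRE's *t*-closeness guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract** Published microdata can disclose sensitive information. The $t$-closeness model limits this risk by keeping the sensitive values of every Equivalence Class (EC) distributed much as they are in the whole table. SABRE, due to Cao, Karras, Kalnis and Tan, attains $t$-closeness by drawing ECs from buckets of similar values. Its guarantee rests on one theorem: the Earth Mover's Distance (*EMD*) between an EC and the table is at most the cost of correcting the EC's bucket proportions, plus one worst-case cost per bucket. In this paper, we give a short, self-contained proof of that theorem. By convexity, we may assume that the EC has a single sensitive value in each bucket, and both costs can then be read off their definitions. The proof covers every bucket partition and every metric on a finite domain, so it treats numerical and categorical attributes at once.

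**Keywords** $t$-closeness · Earth Mover's Distance · Convexity

## 1 Introduction

Hospitals and statistical agencies release tables of personal records for research. To hinder re-identification, they group the records into *equivalence classes* (ECs), whose members share the same published quasi-identifier. Yet an EC still reveals something about the *sensitive attribute* (SA) of its members if its SA distribution is unusual. The $t$-closeness model [6] therefore requires that distribution to lie within distance $t$ of the overall one.

SABRE [3] meets this requirement in two phases. It divides the table into buckets by SA value, and then decides how many tuples each EC takes from each bucket. The main theorem of [3], its Theorem 4, certifies $t$-closeness from these counts alone. It states that an EC is $t$-close whenever $\mathcal D+\mathcal U\le t$, where $\mathcal D$ measures how far the counts are from proportional, and $\mathcal U$ is a sum of one bound per bucket. The tuples themselves can thus be chosen freely.

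However, the proof in [3] passes through three earlier theorems and a lemma. It follows an *arbitrary* SA distribution through three transportation procedures: one between buckets, one inside a categorical bucket, and one inside a numerical bucket.

In this paper, we show that these procedures can be dispensed with. Every EC distribution is an average of distributions that have the same bucket proportions and only *one value per bucket*. For those, the bound follows from the definitions. We obtain the full theorem, for any metric on the SA values, without using any result of [3].

Section 2 discusses earlier work, and Sect. 3 fixes the definitions. Section 4 contains the proof. We compare it with other arguments in Sect. 5 and conclude in Sect. 6.

## 2 Related work

The $k$-anonymity model [10] constrains the size of an EC, and $\ell$-diversity [7] the variety of its SA values. Neither compares an EC to the whole table. To that end, Li et al. [6] introduced $t$-closeness, measured by the *EMD* [9]. They used the convexity of the *EMD* to show that merging ECs preserves $t$-closeness. We apply the same property to decompose a single EC distribution.

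Cao et al. [3] proposed SABRE and proved the theorem we study. The plan of first correcting the bucket totals and then moving earth inside buckets is theirs, and we keep it. Distributions with one value per bucket also appear in [3], as the worst case of the bound for a single bucket. Still, they are not used there to simplify the transportation between buckets. Cao and Karras [2] later adapted the methodology to another privacy model, $\beta$-likeness.

Soria-Comas et al. [11, Proposition 2] give a short calculation for a ranked attribute, equal buckets, and ECs with exactly one record per bucket. For uneven sizes they outline the two-step transformation, but use the equal-size bound as an approximation. To our knowledge, [3] contains the only published proof of the general theorem.

In optimal transport, the closest tool is the *block approximation* of Carlier et al. [4], which refines a flow between cells into a flow between points. Bobrutsky and Moscovich [1, Theorem 3.4] use this construction to bound Wasserstein distances on grids. Figueiredo et al. [5] bound the distance from a distribution with constrained cell masses to one supported on cell representatives. These works do not address SABRE; we relate the block construction to our proof in Sect. 5. Lastly, the principle that a convex function on a polytope is maximized at a vertex is classical [8, Sect. 32].

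## 3 Background

Let $\mathcal{DB}$ be a table whose SA has a finite domain $\mathcal V$ and distribution $\mathcal P=(p_z)_{z\in\mathcal V}$. An EC $\mathcal G$ is a non-empty set of its tuples, with SA distribution $\mathcal Q=(q_y)_{y\in\mathcal V}$. We write $\delta_r$ for a unit of earth placed on the value $r$.

### 3.1 The earth mover's distance

Let $d$ be a metric on $\mathcal V$. Two choices are used in [3, 6]:

- For a *numerical* SA with values $v_1<\dots<v_m$, $d(v_i,v_j)=|i-j|/(m-1)$.
- For a *categorical* SA whose values are the leaves of a hierarchy $\mathcal H$, $d(y,z)=h(n)/h(\mathcal H)$. Here $n$ is the lowest common ancestor of $y$ and $z$, and $h$ denotes height.

Given two non-negative vectors $\mathcal Q,\mathcal P$ of equal total, a *flow* from $\mathcal Q$ to $\mathcal P$ is a non-negative matrix $(f_{yz})$ with row sums $q_y$ and column sums $p_z$. Its cost is $\sum_{y,z}f_{yz}\,d(y,z)$, and $EMD(\mathcal Q,\mathcal P)$ is the least cost of a flow. An EC is *$t$-close* if $EMD(\mathcal Q,\mathcal P)\le t$.

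We use two standard properties, whose reasons we recall.

- *Convexity.* If $\mathcal Q=\sum_\ell\lambda_\ell\mathcal Q_\ell$ is a weighted average, then $EMD(\mathcal Q,\mathcal P)\le\sum_\ell\lambda_\ell\, EMD(\mathcal Q_\ell,\mathcal P)$. Indeed, the same average of optimal flows is a flow from $\mathcal Q$ to $\mathcal P$.
- *Triangle inequality.* $EMD(\mathcal Q,\mathcal P)\le EMD(\mathcal Q,\mathcal Q')+EMD(\mathcal Q',\mathcal P)$. Indeed, optimal flows $f,f'$ for the two stages can be carried out by routing $f_{yx}f'_{xz}/q'_x$ along $y\to x\to z$, for each $x$ with $q'_x>0$. Sending this earth directly from $y$ to $z$ costs no more.

### 3.2 Buckets

**Definition 1** (*bucket partition*) Partition $\mathcal V$ into sets $\mathcal V_1,\dots,\mathcal V_s$. The *bucket* $\mathcal B_i$, assumed non-empty, consists of the tuples with SA value in $\mathcal V_i$. Its *shares* in $\mathcal G$ and in $\mathcal{DB}$ are

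$$a_i=\sum_{y\in\mathcal V_i}q_y,\qquad b_i=\sum_{z\in\mathcal V_i}p_z .$$

We call $\mathcal G$ *proportional* if $a_i=b_i$ for all $i$.

**Definition 2** (*cost between buckets*) Let $d^u_{ii}=0$, and for $i\ne j$ let

$$d^u_{ij}=\max\{d(y,z): y\in\mathcal V_i,\ z\in\mathcal V_j\}.$$

Then $\mathcal D$ is the minimum of $\sum_{i,j}g_{ij}\,d^u_{ij}$ over all flows $(g_{ij})$ from $(a_1,\dots,a_s)$ to $(b_1,\dots,b_s)$.

**Definition 3** (*cost within a bucket*) The cost $CET^U_i$ is the largest *EMD* from a placement of $b_i$ earth on $\mathcal V_i$ to the vector $(p_z)_{z\in\mathcal V_i}$. We set $\mathcal U=\sum_i CET^U_i$.

These are the quantities of [3]. As in the tightness argument of its Theorem 2, the worst case in Definition 3 is not limited by the number of tuples available with each value. Example 2 will show that this reading is necessary.

## 4 The SABRE guarantee

### 4.1 Observation

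Moving earth between buckets is awkward because each bucket consists of many piles. One must decide which piles give and which receive, and then control the distribution left behind. If each bucket has a single pile, there is nothing to decide: a flow between buckets *is* a flow between values, and a pile can be spread over its bucket in only one way. Convexity reduces the problem to this case.

### 4.2 The bucketization bound

We first evaluate the cost within a bucket.

**Theorem 1** (Bucket cost) *For any metric $d$ and any bucket $\mathcal B_i$,*

$$CET^U_i=\max_{r\in\mathcal V_i}\ \sum_{z\in\mathcal V_i}p_z\,d(r,z). \tag{1}$$

*For a categorical SA, with $n_i$ the lowest common ancestor of $\mathcal V_i$, it follows that*

$$CET^U_i\le\frac{h(n_i)}{h(\mathcal H)}\Big(b_i-\min_{z\in\mathcal V_i}p_z\Big). \tag{2}$$

*Proof* Every placement is an average of the placements $b_i\delta_r$, $r\in\mathcal V_i$, so by convexity one of these is the worst. The only flow from $b_i\delta_r$ sends $p_z$ to each $z\in\mathcal V_i$, which gives (1). For (2), use $d(r,r)=0$ and $d(r,z)\le h(n_i)/h(\mathcal H)$ in (1). □

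The right-hand sides of (1) and (2) are the formulas that SABRE computes for numerical and categorical attributes, respectively. In [3], (2) is stated as an equality. It can be strict, which does no harm to the privacy guarantee.

*Example 1* The table in Example 4 of [3] has three respiratory diseases with counts $5,3,2$, and three digestive diseases with counts $4,2,2$. Distinct diseases are at distance $\frac12$ within a group and $1$ across groups. For the bucket holding all six, the maximum in (1) is attained at a digestive disease of count 2. It equals $\frac12\cdot\frac6{18}+\frac{10}{18}=\frac{13}{18}$, whereas (2) gives $\frac{16}{18}$.

### 4.3 The redistribution bound

We now prove the main theorem.

**Theorem 2** (Closeness; Theorem 4 of [3]) *For any metric $d$ on $\mathcal V$, any bucket partition, and any EC $\mathcal G$,*

$$EMD(\mathcal Q,\mathcal P)\le\mathcal D+\mathcal U .$$

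*In particular, $\mathcal G$ is $t$-close if $\mathcal D+\mathcal U\le t$.*

*Proof* Draw one value $r_i$ from each $\mathcal V_i$, taking $r_i=y$ with probability $q_y/a_i$ (any value will do if $a_i=0$). The mean of $\sum_i a_i\delta_{r_i}$ is $\mathcal Q$. By convexity, it suffices to bound the *EMD* from $\sum_i a_i\delta_{r_i}$ to $\mathcal P$ for each fixed choice of the $r_i$. We make two moves:

$$\sum_i a_i\delta_{r_i}\ \longrightarrow\ \sum_j b_j\delta_{r_j}\ \longrightarrow\ \mathcal P .$$

First, take a flow $(g_{ij})$ attaining $\mathcal D$, and send $g_{ij}$ from $r_i$ to $r_j$. This costs at most $\mathcal D$, because $d(r_i,r_j)\le d^u_{ij}$, both sides being $0$ when $i=j$.

Second, send $p_z$ from each $r_j$ to every $z\in\mathcal V_j$. This costs at most $CET^U_j$ in bucket $j$, hence at most $\mathcal U$ in total. The triangle inequality completes the proof. □

A proportional EC has $\mathcal D=0$, so its *EMD* from the table is at most $\mathcal U$. This is Theorem 3 of [3]. Both statements remain true when $\mathcal U$ is computed from the right-hand side of (2), since that cannot decrease $\mathcal U$.

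*Example 2* Take three tuples with numerical values $1,2,3$, and let $\mathcal V_1=\{1,2\}$, $\mathcal V_2=\{3\}$. Let $\mathcal G$ consist of the first tuple. The two moves are

$$(1,0,0)\ \longrightarrow\ \left(\tfrac23,0,\tfrac13\right)\ \longrightarrow\ \left(\tfrac13,\tfrac13,\tfrac13\right),$$

at costs $\mathcal D=\frac13$ and $\mathcal U=\frac16$. Since $EMD(\mathcal Q,\mathcal P)=\frac13\cdot\frac12+\frac13\cdot1=\frac12$, the bound is attained.

The only proportional EC in this table is the table itself. Had Definition 3 ranged only over proportional subsets of the table, $\mathcal U$ would be $0$ and the theorem would fail for $t=\frac13$.

### 4.4 The algorithm

SABRE refines its buckets until the value $\mathcal U'$ computed from (1) or (2) is below $t$. It then splits vectors of bucket counts recursively, starting from that of the whole table. A split is accepted only if both parts satisfy $\mathcal D+\mathcal U'\le t$. Finally, it fills each remaining vector with tuples.

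**Corollary 1** (Correctness) *For a numerical or categorical SA and $t>0$, every EC output by SABRE is $t$-close, however its tuples are chosen within the buckets.*

*Proof* The initial vector has $\mathcal D=0$, so it satisfies $\mathcal D+\mathcal U'\le t$. Every later vector does so by the splitting rule. Since $\mathcal D$ depends only on the counts, and $\mathcal U\le\mathcal U'$ by Theorem 1, Theorem 2 applies. □

This covers both instantiations in [3], SABRE-KNN and SABRE-AK, which differ only in their choice of tuples.

## 5 Discussion

We first compare our proof with the original one. Both end with the triangle inequality; Table 1 shows what becomes of the steps before it. Our only additional ingredient is that an average of flows is a flow.

**Table 1** The two proofs

| Step | In [3] | Here |
|---|---|---|
| Categorical bucket | Classify piles and holes by excess and deficit | The only flow from one pile |
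| Numerical bucket | Run a nearest-pile process and compare with the last pile used | The same flow |
| Proportional ECs | Independence and additivity theorems, needed for the general case | The special case $\mathcal D=0$ |
| Intermediate distribution | Build it along a simulated transportation between clusters of piles | $\sum_j b_j\delta_{r_j}$ |

Next, we consider the block construction of [1, 4], from which one can also derive the theorem. That route defines $f_{yz}=g_{ij}\,q_yp_z/(a_ib_j)$ for $y\in\mathcal V_i$, $z\in\mathcal V_j$ and $a_i>0$, and verifies both marginals. It then estimates the off-diagonal blocks by $d^u_{ij}$, and the diagonal blocks by averaging over $y$ and using $g_{ii}\le b_i$. Composing our two moves and averaging over the $r_i$ yields this same flow, so we do not claim a new transportation plan. The gain is that, after the reduction, this plan need not be written down or its cost computed.

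Lastly, the metric assumption is only a convenience. Let $d$ be any non-negative cost; convexity and (1) still hold. After the reduction, send $g_{ij}p_z/b_j$ directly from $r_i$ to each $z\in\mathcal V_j$. Then $r_i$ gives $a_i$ in total and $z$ receives $p_z$. Moreover,

$$d(r_i,z)\le d^u_{ij}+d(r_j,z),$$

since the first term on the right suffices if $i\ne j$, and the second if $i=j$. Summing this inequality against the flow again bounds the cost by $\mathcal D+\mathcal U$.

## 6 Conclusion and future work

We have proved SABRE's $t$-closeness guarantee by reducing it to distributions with one SA value per bucket. The reduction uses only the convexity of the distance in $\mathcal Q$. It is therefore available for other convex measures of closeness, and deriving bucket bounds for them is a natural next step.
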